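# Data-Driven MPC from Batches of Non-Expert Demonstrations: Tight Deterministic Sample Complexity for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Castellano and Mallada showed that $O(\mu^{-d})$ trajectories of finite-horizon Model Predictive Control (MPC) yield a lookup policy with relative error $\mu$ in $d$ dimensions, provided the horizon $N$ and discount factor $\gamma$ satisfy $\gamma^N=O(\mu)$. We determine the cost of a shorter horizon. A learner sees the system only through exact horizon-$N$ solves, chooses the initial state and terminal cost of each, and submits them in $R$ batches. For systems on $[0,1]^d$ with Lipschitz costs and $L_f$-Lipschitz dynamics, $\gamma L_f<1$, the worst-case number of solves needed by a deterministic learner is

$$\Theta\Big(\mu^{-d}\max\{1,\ \gamma^{(2R-1)N}/\mu\}^{d}\Big)$$

as $\mu\to0$, uniformly in $N$ and $R$. Thus the rate $\mu^{-d}$ is optimal, and it survives dividing the horizon by $2R-1$ but by no larger factor. When $N$ and $R$ are bounded, the exponent doubles. The upper bound uses the same lookup rule as the earlier work, and the hard systems satisfy all of its system assumptions. The lower bound extends to randomized learners when $R\le2$. Up to a factor $2N$, it also covers deterministic learners that receive a whole closed-loop trajectory per query.

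## I. INTRODUCTION

Model Predictive Control computes each input by optimizing over a finite horizon. When this is too slow for the plant, the optimization can be done offline and its solutions turned into a policy. The offline work has three costs: the horizon of each problem, the number of problems, and the number of sequential stages in which they must be solved.

Offline constructions include explicit MPC [4], learned controllers with statistical validation [5], and kernel approximations with error bounds [6]. Castellano et al. [2], [3] introduced a lookup policy whose cost is certified by a Lipschitz envelope of stored optimal values. Pan, Castellano and Mallada [1] extended it to *non-expert* demonstrations, produced with a finite horizon and a fixed surrogate terminal cost. They reach relative error $\mu$ with $O(\mu^{-d})$ trajectories once $N$ exceeds, up to an additive constant,

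$$N_\mu:=\frac{\log(1/\mu)}{\log(1/\gamma)}.$$

Their guarantee does not apply at shorter horizons. They identify the choice of terminal cost as the difficulty of the non-expert setting, and they leave the tightening of their sample bound open. We let the learner design the terminal costs and ask two questions.

1. How far can the horizon be reduced while keeping the rate $\mu^{-d}$?
2. How many demonstrations are needed below that point?

Learning a terminal cost to compensate for a short horizon is an established idea [7], [8], and Efroni et al. [9] give upper bounds that improve with the lookahead. Chow and Tsitsiklis [10], [11] give lower and upper bounds for continuous-state dynamic programming from pointwise evaluations of a stochastic model. Johnson et al. [12] bound from below the number of batches of state-action queries under linear function approximation. These lower bounds do not cover an MPC solve, which optimizes over all input sequences in one query.

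The closest lower bound is that of Nisan [13] for demand queries, which return the cheapest neighbor of a vertex under chosen prices. He shows that deterministic algorithms with few rounds need nearly quadratically many such queries to approximate a maximum matching. We borrow his device of answering queries through a random set of vertices. We combine it with a path that is revealed one link per round, as in pointer chasing [14]. Discounting makes every extra layer costly, so our construction must defeat $R$ batches with exactly $R+1$ layers of unknown edges.

Our contributions concern Lipschitz systems on $[0,1]^d$ with $\gamma L_f<1$, accessed only through exact solves.

1. We give a deterministic $R$-batch algorithm that certifies relative error $\mu$ at any horizon $N\ge1$, using $O(\mu^{-d}+\gamma^{(2R-1)Nd}\mu^{-2d})$ solves.
2. We prove a matching lower bound for deterministic learners, for all $N$ and $R$, with no logarithmic gap.
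3. We extend the lower bound to deterministic trajectory queries, losing a factor $2N$, and to randomized learners with $R\le2$.

Section II states the model. Sections III and IV prove the upper and lower bounds, and Section V discusses the trade-off. Supporting proofs are in the appendices.

## II. PRELIMINARIES

### A. The control problem

Let $\mathbb X=[0,1]^d$ with the maximum norm, let $\mathbb U$ be compact, and fix $\gamma\in(0,1)$. The dynamics $f:\mathbb X\times\mathbb U\to\mathbb X$ and the stage cost $l\ge0$ are continuous. The optimal value is

$$J(x_0)=\min_{u_0,u_1,\dots}\ \sum_{t\ge0}\gamma^t l(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t),$$

and $J_\pi$ denotes the cost of a policy $\pi:\mathbb X\to\mathbb U$.

**Assumption 1 (Lipschitz continuity).** For every $u$, the maps $f(\cdot,u)$ and $l(\cdot,u)$ are Lipschitz with constants $L_f\ge0$ and $L_l>0$, and $\gamma L_f<1$.

Set $\lambda=L_l/(1-\gamma L_f)$. Applying one input sequence from two initial states shows that $J$ is $\lambda$-Lipschitz.

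### B. Non-expert demonstrations in batches

For a continuous terminal cost $F:\mathbb X\to\mathbb R$, define

$$(\mathcal T_NF)(x_0)=\min_{u_0,\dots,u_{N-1}}\ \sum_{t=0}^{N-1}\gamma^tl(x_t,u_t)+\gamma^NF(x_N).\tag{1}$$

A *solve* $(x_0,F)$ returns a minimizing *plan*, consisting of its inputs, states and stage costs. Any minimizer may be returned. A *trajectory query* $(x_0,F)$ returns the answers to all solves along the infinite receding-horizon trajectory from $x_0$ with terminal cost $F$.

**Definition 1 (Batched learner).** An $R$-batch learner knows $\mathbb U$ and the problem constants, and observes $f$ and $l$ only through solves. It submits at most $R$ lists of solves, each of which may depend on the answers to earlier lists, and then outputs a policy. Other computation is free.

The remaining system hypotheses of [1] are collected below, in a form that covers every terminal cost admitted there.

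**Assumption 2 (Hypotheses of [1]).** The map $f$ is Lipschitz in $u$, and $J$ is nonincreasing along optimal trajectories. Whenever $0\le F\le J$, the function $\mathcal T_NF$ is $L_J$-Lipschitz and every minimizer of (1) satisfies

$$l(x_0,u_0)\ge v\,(\mathcal T_NF)(x_0),\qquad J(x_N)\le C\,J(x_0).$$

**Remark 1.** Our upper bound needs only Assumption 1, and its terminal costs need not lie below $J$. Our hard systems also satisfy Assumption 2, with $L_J=L_l$, $v=(1-\gamma)/2$ and $C=2$.

### C. Goal of the paper

As in [1], fix $\eta>0$ and require

$$J_\pi(x)-J(x)\le\mu\,\big(J(x)+\eta\big)\qquad\text{for all }x\in\mathbb X.\tag{2}$$

Let $n^\star(\mu,N,R)$ be the smallest total budget of solves with which a deterministic $R$-batch learner achieves (2) on every system satisfying Assumption 1, whichever minimizers are returned. We prove that for small $\mu$,

$$n^\star=\Theta(\Phi),\qquad \Phi:=\mu^{-d}\max\{1,\ \gamma^{(2R-1)N}/\mu\}^d.\tag{3}$$

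The implied constants and the threshold on $\mu$ depend only on $d,\gamma,\eta,L_f,L_l$.

## III. DATA-DRIVEN POLICY

### A. Policy evaluation bound

**Definition 2 (Lookup policy [1], [2]).** For a finite dataset $\mathcal D=\{(x_i,u_i,w_i)\}$, let

$$J_{\rm ub}(x)=\min_i\{w_i+\lambda\|x-x_i\|\},$$

and let $\pi_{\mathcal D}(x)=u_i$ for a minimizing index $i$.

The next lemma is the argument of [1, Theorem 1], with an inequality on the labels in place of closure of the dataset under the dynamics.

**Lemma 1 (Certificate).** *Under Assumption 1, if $w_i\ge l(x_i,u_i)+\gamma J_{\rm ub}(f(x_i,u_i))$ for all $i$, then $J_{\pi_{\mathcal D}}\le J_{\rm ub}$.*

*Proof.* Let $i$ be the index selected at $x$. Since $J_{\rm ub}$ is $\lambda$-Lipschitz,

$$l(x,u_i)+\gamma J_{\rm ub}(f(x,u_i))\le w_i+(L_l+\gamma\lambda L_f)\|x-x_i\|=J_{\rm ub}(x).$$

Iterate along the closed loop and use that $J_{\rm ub}$ is bounded. ∎

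### B. Batched sampling with performance guarantees

Let $\operatorname{Grid}(r)$ be the centers of a partition of $\mathbb X$ into $\lceil1/(2r)\rceil^d$ equal cubes. It covers $\mathbb X$ at radius $r$ and has at most $\max\{1,1/r\}^d$ points. For a finite set $P$, write

$$(E_PW)(x)=\min_{p\in P}\{W(p)+\lambda\|x-p\|\}.$$

To *store* a plan with terminal label $w_N$, compute $w_t=l(x_t,u_t)+\gamma w_{t+1}$ and add $(x_t,u_t,w_t)$ to $\mathcal D$ for $0\le t<N$.

The first batch below measures $\mathcal T_N$ on a family of cones, as in the max-plus finite element method [15]. Later batches run value iteration on successively finer grids, as in [11].

**Algorithm 1 (Batched sampling).** Set $\beta=\gamma^N$ and $\rho=(1-\gamma)\mu\eta/(8\lambda)$. If $\beta^k\le\rho$ for some positive integer $k<R$, replace $R$ by the least such $k$.

1. *Batch 1.* Let $P=\operatorname{Grid}(\rho\beta^{1-R})$ and $Q=\operatorname{Grid}(\rho\beta^{-R})$. For every $(p,q)\in P\times Q$, solve $(p,\lambda\|\cdot-q\|)$ and call its value $c(p,q)$.
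2. Compute the fixed point $W_1$ of the $\beta$-contraction
$$(\mathcal MW)(x)=\min_{p\in P,\,q\in Q}\{\lambda\|x-p\|+c(p,q)+\beta W(q)\}.$$
This is a finite dynamic program on $Q$. For each $p$, choose $q$ minimizing $c(p,q)+\beta W_1(q)$, and store that plan with terminal label $W_1(q)+\lambda\|x_N-q\|$.
3. *Batch $k=2,\dots,R$.* Let $P_k=\operatorname{Grid}(\rho\beta^{(k-R)/2})$. For each $p\in P_k$, solve $(p,W_{k-1})$ and store the plan with terminal label $W_{k-1}(x_N)$. Set $W_k=E_{P_k}\mathcal T_NW_{k-1}$.
4. Return $\pi_{\mathcal D}$.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold and $\rho\le1$. For all $N,R\ge1$, Algorithm 1 gives $J_{\pi_{\mathcal D}}\le J_{\rm ub}\le J+\mu\eta$, and hence (2). It uses at most $R$ batches, and the number of solves is at most*

$$\frac{4}{1-\gamma}\,\rho^{-d}+\gamma^{(2R-1)Nd}\rho^{-2d}.$$

*Proof.* **Step 1. Accuracy of $W_R$.** The operator $\mathcal T_N$ is monotone, commutes with finite minima, and fixes $J$. For constants $s$ it satisfies $\mathcal T_N(F+s)=\mathcal T_NF+\beta s$. It follows that $\mathcal M=E_P\mathcal T_NE_Q$.

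Since $J$ is $\lambda$-Lipschitz, $J\le E_{\operatorname{Grid}(r)}J\le J+2\lambda r$. Therefore $J\le\mathcal MJ\le J+4\lambda\rho\beta^{1-R}$. Iterating $\mathcal M$ gives

$$J\le W_1\le J+e_1,\qquad e_1=\frac{4\lambda\rho\beta^{1-R}}{1-\beta}.$$

Likewise $J\le W_k\le J+e_k$, where $e_k=\beta e_{k-1}+2\lambda\rho\beta^{(k-R)/2}$. Using $\sum_{j\ge0}\beta^{j/2}\le2/(1-\gamma)$,

$$e_R=\frac{4\lambda\rho}{1-\beta}+2\lambda\rho\sum_{k=2}^R\beta^{(R-k)/2}\le\frac{8\lambda\rho}{1-\gamma}=\mu\eta.$$

**Step 2. Certificate.** The initial tuples of the plans stored from batch $k$ have envelope $W_k$, so $J_{\rm ub}\le W_k$ for every $k$. Each terminal label is at least $W_1(x_N)$ in batch 1, because $W_1$ is $\lambda$-Lipschitz, and equals $W_{k-1}(x_N)$ in batch $k\ge2$. Thus $w_N\ge J_{\rm ub}(x_N)$. Also $w_t\ge J_{\rm ub}(x_t)$ for $t<N$, because these tuples belong to $\mathcal D$. Lemma 1 gives $J_{\pi_{\mathcal D}}\le J_{\rm ub}\le W_R$.

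**Step 3. Number of solves.** If $\beta^R\le\rho$, then $|P||Q|\le\rho^{-d}$. Otherwise $R$ was not reduced, and $|P||Q|\le\beta^{(2R-1)d}\rho^{-2d}$. The later batches use at most

$$\sum_{k=2}^R\big(1+\rho^{-d}\beta^{(R-k)d/2}\big)\le R-1+\frac{2\rho^{-d}}{1-\gamma}$$

solves. After the reduction of $R$, we have $R-1\le\log(1/\rho)/\log(1/\gamma)\le\rho^{-d}/(1-\gamma)$. Adding these bounds proves the claim. ∎

The factor $2R-1$ comes from the first batch. Its errors at initial states are discounted over $R-1$ horizons, and its errors at terminal states over $R$ horizons. Both grids can be coarsened, and the two savings multiply.

## IV. LOWER BOUNDS

Define

$$K=2\Big(\eta+\frac1{1-\gamma}\Big),\qquad c_0=\frac{\min\{L_l,1\}\,\gamma(1-\gamma)^3}{12K},\qquad c_1=\frac{(c_0/2)^{2d}}{384}.$$

**Theorem 2 (Lower bounds).** *Let $0<\mu\le c_0$ and $N,R\ge1$. The following hold even if $f$ is known and (2) is required only on systems satisfying Assumptions 1 and 2 with the constants of Remark 1.*

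*(a) A deterministic $R$-batch learner needs at least $c_1\Phi$ solves.*

*(b) A deterministic $R$-batch learner using trajectory queries needs at least $c_1\max\{\mu^{-d},\Phi/(2N)\}$ queries.*

*(c) A randomized $R$-batch learner that succeeds with probability at least $2/3$, for every system and tie-breaking rule, needs a budget of at least $c_1\mu^{-d}$ solves. If $R\le2$, it needs at least $c_1\Phi$.*

Theorem 1 and part (a) give (3). We prove (a) here, and (b) and (c) in Appendices II and III.

### A. A family of hard systems

Each system encodes a layered graph. Its unknown edges occur every $N$ steps, so that a solve sees only one layer of them. We define the family of *depth* $R$ for any integer $R\ge0$ with $c_0\gamma^{RN}\ge\mu$. Put $T=RN$, $a=K\mu$, $h_t=2a\gamma^{-t}$, and

$$m_R=\lfloor c_0\gamma^{RN}/\mu\rfloor,\qquad m_j=(R-j)\lfloor c_0\gamma^{(R-1)N}/\mu\rfloor\quad(0\le j<R).$$

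**Sites.** For $0\le t\le T$, layer $S_t$ has $m_{\lceil t/N\rceil}^d$ sites. The last layer is a single goal, $S_{T+1}=\{g\}$. Each $p\in S_t$ is the center of an open cube $I_p\subset\mathbb X$ of radius $h_t/L_l$, and these cubes are pairwise disjoint.

To place them, pack each layer into a cubical block and line up the blocks along the first axis. The total width is $2\Sigma/L_l$, where

$$\begin{aligned}\Sigma&:=\sum_{t=0}^Tm_{\lceil t/N\rceil}h_t+h_{T+1}\\&\le2Kc_0\Big(\frac{\sum_{k\ge1}k\gamma^{(k-1)N}}{1-\gamma}+\frac1{1-\gamma}+\frac1\gamma\Big)\le\frac{\min\{L_l,1\}}2.\end{aligned}$$

The three terms account for $\lceil t/N\rceil<R$, for $\lceil t/N\rceil=R$, and for the goal. So the blocks fit, and $h_t\le1/2$ for $t\le T+1$. The corner $o=0$ lies in no cube.

**Edges.** Let $V_j=S_{jN}$ for $0\le j\le R$, and $V_{R+1}=\{g\}$. For $1\le j\le R$, the layers $S_{(j-1)N+1},\dots,S_{jN}$ have equal size. Join them by fixed perfect matchings into disjoint directed paths, called *corridors*. Write $\hat q$ for the first site of the corridor ending at $q\in V_j$, and set $\hat g=g$.

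A *link* of *junction* $j$, $0\le j\le R$, is a pair $(p,q)\in V_j\times V_{j+1}$. It stands for the edge $p\to\hat q$, and has *row* $p$ and *column* $q$. A *graph* $G$ is a set of links. Its edges are those links, all corridor edges, and the loop $g\to g$.

**System.** Let $\mathbb U=\{o\}\cup S_1\cup\dots\cup S_{T+1}$ and $f(x,u)=u$. Put $h(u)=h_t$ for $u\in S_{t+1}$, and $h(o)=0$. Put $b(g)=(1-\gamma)h_T/2$, and $b(u)=0$ for $u\ne g$. The stage cost is $l_G=1+\tilde l_G$, where

$$\tilde l_G(x,u)=\min\big\{h(u),\ L_l\operatorname{dist}(x,\operatorname{In}_G(u))\big\}-b(u).\tag{4}$$

Here $\operatorname{In}_G(u)$ is the set of sites with an edge to $u$, and the distance to the empty set is infinite. Tildes denote values computed with $\tilde l_G$.

A step $(x,u)$ *follows an edge* if the minimum in (4) is strictly below $h(u)$. In that case $x\in I_p$ for a unique site $p$, the edge $p\to u$ is present, and $\tilde l_G(x,u)=L_l\|x-p\|-b(u)$. Any other step is a *jump*, with $\tilde l_G(x,u)=\sigma(u):=h(u)-b(u)\ge0$.

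The next three lemmas are proved in Appendix I.

**Lemma 2 (Admissibility).** *Every system (4) satisfies Assumptions 1 and 2 with the constants of Remark 1.*

Call $(G_0,G_1)$ a *critical pair* if there are $z_j\in V_j$, $0\le j\le R+1$, such that:

- for $1\le j\le R$, the only link of $G_1$ into $z_{j+1}$ is $(z_j,z_{j+1})$;
- $(z_0,z_1)\in G_1$, and $G_0=G_1\setminus\{(z_0,z_1)\}$.

**Lemma 3 (Separation).** *No policy satisfies (2) for both graphs of a critical pair.*

For each $F$, fix a minimizer $y_F$ of $\sigma(u)+\gamma F(u)$ over $\mathbb U$. A plan is *regular* if it follows edges for its first $i$ steps, for some $0\le i\le N$, and its remaining steps, if any, are jumps to $o,\dots,o,y_F$.

Suppose $x\in I_p$ with $p\in S_t$, $t\le T$. We say that a solve at $x$ *belongs to junction* $\lceil t/N\rceil$. Its *row* is the end of the corridor containing $p$, or $p$ itself if $t=0$. All other solves belong to no junction.

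**Lemma 4 (One link per solve).** *For every graph $G$, every solve has a regular optimal plan. Such a plan uses at most one link, which lies in the junction and row of the solve. It remains optimal, with the same stage costs, in every $G'\subseteq G$ that retains the link it uses, if any.*

### B. The adversary

The adversary builds the path $z_R,z_{R-1},\dots$ backward, fixing one site per batch. After $R$ batches, the link $(z_0,z_1)$ is still undecided.

**Proposition 1.** *Consider the family of depth $R\ge1$. Suppose that, over $R$ batches, at most $B\le|V_{R-1}||V_R|/384$ solves belong to any one junction. Then all solves can be answered with regular plans that are correct for both graphs of a critical pair. Within a batch, the adversary treats junctions in increasing order and needs the solves of a junction only upon reaching it.*

*Proof.* The adversary keeps a graph $G$, initially containing all links. It also keeps sets $A_j\subseteq V_j$ of *hidden* columns, initially $A_j=V_j$ for $1\le j\le R+1$. These sets and $G$ only shrink. It obeys two rules:

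- A link is deleted only while its column is hidden.
- Each returned plan is regular and optimal for a graph containing $G$. Its link, if any, lies in $G$ and has a column that is not hidden.

By Lemma 4, every answer then remains correct for all later $G$.

Before batch $r$, put $j=R+1-r$. We maintain two invariants.

- **(I1)** The sites $z_{j+1},\dots,z_{R+1}$ are fixed. For $j<i\le R$, the only link into $z_{i+1}$ is $(z_i,z_{i+1})$. Also $A_{j+1}=\{z_{j+1}\}$, and $A_i=\emptyset$ for $i>j+1$.
- **(I2)** At most $|V_j|/4$ links into $z_{j+1}$ have been deleted.

Both hold initially, with $z_{R+1}=g$.

**Step 1. Junctions $i=0,\dots,j-1$.** For each solve at junction $i$, work on a separate copy of the current $G$. Take a regular optimal plan. If it uses a link into a hidden column, record that column, remove the link from the copy, and repeat. Otherwise stop. This produces columns $q_1,\dots,q_k$ and $k+1$ plans. The columns are distinct, since the row $p$ of the solve is fixed.

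Now *release* each column of $A_{i+1}$ from the hidden set, independently with probability $\theta=1/(8(R-i))$. For each solve, let $s$ be the first index with $q_s$ released, or $k+1$ if there is none. Delete $(p,q_1),\dots,(p,q_{s-1})$ from $G$, and return the $s$-th plan. Deleted links have hidden columns and returned links do not. Hence both rules hold for all these solves simultaneously.

Each solve causes at most $\sum_{n\ge1}(1-\theta)^n\le1/\theta$ deletions in expectation. Suppose junction $i$ has $B_{r,i}$ solves in this batch. By Markov's inequality, some outcome releases at most $3\theta|V_{i+1}|$ columns and deletes at most $3B_{r,i}/\theta$ links. The adversary uses such an outcome.

Junction $i$ goes through Step 1 only in the first $R-i$ batches. In total, these steps release at most $\frac38|V_{i+1}|$ of its columns, and the number of its links they delete is at most

$$24(R-i)B\le\frac{|V_i||V_{i+1}|}{16}.\tag{5}$$

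Here we used $|V_i|\ge(R-i)|V_{R-1}|$ and $|V_{i+1}|\ge|V_R|$.

**Step 2. Choice of $z_j$.** So far, $A_j$ and junction $j-1$ have been changed only by Step 1. Thus $|A_j|\ge\frac58|V_j|$. By (I2), at least $|V_j|/4$ members of $A_j$ still have their link into $z_{j+1}$. Let $z_j$ be one of these with the fewest deleted incoming links. By (5), that number is at most $|V_{j-1}|/4$.

Delete all links into $z_{j+1}$ except $(z_j,z_{j+1})$. Then set $A_{j+1}=\emptyset$ and $A_j=\{z_j\}$. The invariants now hold with $j-1$ in place of $j$.

**Step 3. Remaining solves.** These belong to a junction $i\ge j$, or to none. No column they can use is hidden. Answer them with regular optimal plans for $G$.

After batch $R$, the invariants hold with $j=0$. So $z_1$ is hidden, and some link $(z_0,z_1)$ survives. Deleting this link is allowed by the first rule. Therefore $G_1=G$ and $G_0=G\setminus\{(z_0,z_1)\}$ form a critical pair consistent with every answer. ∎

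*Proof of Theorem 2(a).* First use the family of depth $0$, whose only junction is $V_0\times\{g\}$. For a solve with row $p$, delete $(p,g)$. Answer every solve with a regular optimal plan, which then uses no link. If fewer than $|V_0|$ solves are made, some link $(z_0,g)$ survives. All answers are then correct for the critical pair $G_0=\emptyset$, $G_1=\{(z_0,g)\}$. By Lemma 3, for any number of batches, the budget must satisfy

$$B\ge\lfloor c_0/\mu\rfloor^d\ge(c_0/2)^d\mu^{-d}.\tag{6}$$

If $c_0\gamma^{RN}<\mu$, then $\Phi\le(c_0\mu)^{-d}$ and (6) suffices. Otherwise the family of depth $R$ exists. Proposition 1 and Lemma 3 give

$$B>\frac{|V_{R-1}||V_R|}{384}\ge c_1\gamma^{(2R-1)Nd}\mu^{-2d}.\tag{7}$$

Together, (6) and (7) prove the claim. ∎

## V. THE TRADE-OFF BETWEEN HORIZON AND DATA

By (3), a deterministic learner can use $O(\mu^{-d})$ solves exactly when

$$(2R-1)N\ge N_\mu-O(1).$$

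With one batch, this recovers the horizon of [1], even if every solve has its own terminal cost. With two batches, one third of that horizon suffices. For comparison, the usual contraction bound for $R$ sweeps of $N$-step value iteration asks for $RN\ge N_\mu-O(1)$. Below the threshold, each step removed from the horizon multiplies $\Phi$ by $\gamma^{-(2R-1)d}$.

**Table I.** Exponent $e$ in $n^\star=\Theta(\mu^{-e})$, with horizons rounded up.

| Horizon $N$ | bounded | $N_\mu/5$ | $N_\mu/3$ | $N_\mu$ |
|---|---|---|---|---|
| $R=1$ | $2d$ | $9d/5$ | $5d/3$ | $d$ |
| $R=2$ | $2d$ | $7d/5$ | $d$ | $d$ |
| $R=3$ | $2d$ | $d$ | $d$ | $d$ |

The bound $c_1\mu^{-d}$ in Theorem 2(b) holds for every $R$, so it applies to the adaptive cell refinement of [1]. The order in $\mu$ of the covering-number bound in [1, Theorem 2] therefore cannot be improved under the assumptions made there.

These are worst-case statements. The hard systems have nonconvex costs and finite input sets that grow as $\mu\to0$. Smooth or convex problems may need less data.

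## VI. CONCLUSION

For Lipschitz systems with $\gamma L_f<1$, we determined up to constants how many horizon-$N$ solves a deterministic learner needs in $R$ batches. Redesigning the terminal costs allows the horizon of [1] to be divided by $2R-1$ at the same order of sample complexity. Beyond that, the exponent rises from $d$ to $2d$. It remains open whether bounded-error randomization helps for $R\ge3$, and whether the factor $N$ lost for trajectory queries is necessary.

## APPENDIX I. PROOFS OF LEMMAS 2–4

We first show that if step $i$ of an input sequence is a jump, then

$$\sum_{t=i}^s\gamma^t\tilde l_G(x_t,u_t)\ge\gamma^s\sigma(u_s)\ge0\qquad\text{for all }s\ge i.\tag{8}$$

This holds at $s=i$. If a later step $s$ is a jump, the induction step is immediate. Otherwise step $s$ follows an edge from the site $x_s=u_{s-1}$ and costs $-b(u_s)$. It then suffices that $\sigma(u_{s-1})\ge\gamma h(u_s)$. This is an equality when $u_{s-1}\ne g$. On the loop at $g$, it reads $(1+\gamma)h_T/2\ge\gamma h_T$.

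**Proof of Lemma 2.** The map $f$ is constant in $x$ and $1$-Lipschitz in $u$, and (4) is $L_l$-Lipschitz in $x$. Only the first stage cost depends on the initial state, so $\mathcal T_NF$ is $L_l$-Lipschitz.

We have $l_G\ge1/2$, and always applying $o$ shows $\tilde J\le0$. Thus

$$\frac1{2(1-\gamma)}\le J\le\frac1{1-\gamma}.$$

Since $F\le J$ implies $\mathcal T_NF\le J$, the constants $v=(1-\gamma)/2$ and $C=2$ are valid.

Let $u$ be an optimal first input at $x$. If $u\ne g$, then $\tilde l_G(x,u)\ge0$, so $\tilde J(x)\ge\gamma\tilde J(u)\ge\tilde J(u)$. If $u=g$, then $\tilde J(g)=-b(g)/(1-\gamma)$ is the minimum of $\tilde J$, because $\tilde l_G\ge-b(g)$. In both cases $J$ does not increase. ∎

**Proof of Lemma 3.** By (8), the steps from the first jump onward have nonnegative total cost. Before its first jump, a trajectory from $z_0$ can incur negative cost only by applying $g$, which cannot happen before step $T$. Its total cost is therefore at least $-\gamma^Tb(g)/(1-\gamma)=-a$. In $G_1$ this is attained by following the path to $g$ and staying there. Hence $\tilde J_{G_1}(z_0)=-a$.

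The only site of $S_1$ with a path to $g$ is $\hat z_1$. If $\pi(z_0)\ne\hat z_1$, then $\tilde J_\pi(z_0)\ge0$ in $G_1$, a loss of at least $a$.

If $\pi(z_0)=\hat z_1$, the first step costs $h_0=2a$ more in $G_0$ than in $G_1$, and later steps cost no less. Then $\tilde J_\pi(z_0)\ge a$ in $G_0$, while $\tilde J_{G_0}(z_0)\le0$. The loss is again at least $a$.

Since $a=K\mu\ge2\mu(J(z_0)+\eta)$ for either graph, (2) fails for one of them. ∎

**Proof of Lemma 4.** An optimal plan without jumps is regular. Otherwise, let its first jump be step $i$. By (8), its cost from step $i$ onward, including the terminal cost, is at least

$$\gamma^{N-1}\big(\sigma(y_F)+\gamma F(y_F)\big).$$

Replacing these inputs by $o,\dots,o,y_F$ costs at most this amount, so the new plan is optimal. Steps to $o$ are always jumps. The last step is also a jump, since otherwise the new plan would be strictly cheaper than an optimal one. The new plan is thus regular.

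Its initial part is a path of at most $N$ edges from the site whose cube contains $x$. Consecutive links on any path are $N$ steps apart, so it uses at most one. Corridors do not branch, which fixes the junction and row. If $x$ lies in $I_g$ or in no cube, no link is used.

Finally, $G'\subseteq G$ implies $l_{G'}\ge l_G$. Jumps remain jumps, and steps along retained edges keep their costs. The plan's cost is unchanged, and no other plan becomes cheaper. ∎

## APPENDIX II. PROOF OF THEOREM 2(b)

At depth $0$, every state of a trajectory after the first lies in $\{o,g\}$, and solves there belong to no junction. So (6) holds for trajectory queries.

At depth $R$, return regular plans, and repeat the same answer whenever a solve recurs within a batch. Each closed-loop step then either follows an edge or jumps to a fixed state $s_F$. Here $s_F=o$ if $N\ge2$, and $s_F=y_F$ if $N=1$. All states of the trajectory therefore lie on two edge-following runs, one from $x_0$ and one from $s_F$.

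Treat junctions in increasing order. When junction $i$ is reached, we know the first state, if any, of each run that belongs to it. Indeed, the run either starts there or enters through an answer at junction $i-1$. Give the adversary the solves at that state and at all later sites of its corridor, whether or not the run will reach them. There are at most $N$ such solves per run.

Thus $B$ trajectory queries generate at most $2NB$ solves per junction. Proposition 1 gives (7) with $2NB$ in place of $B$, and the proof ends as in part (a). ∎

## APPENDIX III. PROOF OF THEOREM 2(c)

Given the true graph, answer each solve as follows. Start from the graph with all links, and choose a regular optimal plan by a fixed rule. If it uses a link, *test* whether that link is in the true graph. If it is absent, remove it and repeat. Otherwise return the plan.

By Lemma 4, the answer is optimal, and all tests of one solve lie in one row. A run of the learner is determined by its coins and the test outcomes.

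**Part 1. Depth $0$.** Choose $z_0\in V_0$ uniformly. Each solve tests at most one link. With the same coins, the runs on $\emptyset$ and $\{(z_0,g)\}$ therefore differ with probability at most $B/|V_0|$. When they agree, one of them fails by Lemma 3. The two failure probabilities sum to at most $2/3$, so $B\ge|V_0|/3$.

**Part 2. Depth $R\in\{1,2\}$.** Choose $z_j\in V_j$ independently and uniformly for $0\le j\le R$, and put $z_{R+1}=g$. Build $G$ as follows. At junction $0$, include each link independently with probability $1/2$. At each junction $j\ge1$, include every link except the links $(p,z_{j+1})$ with $p\ne z_j$.

Let $G'$ be $G$ with the status of $(z_0,z_1)$ reversed. The two graphs have the same distribution and form a critical pair in some order. Their runs agree unless the run on $G$ tests $(z_0,z_1)$. As in Part 1, this test must occur with probability at least $1/3$.

To bound that probability, consider the *reference run* on $G\setminus\{(z_1,z_2)\}$. This graph is independent of $(z_0,z_1)$. Each newly tested link of junction $0$ is present with conditional probability $1/2$, and each solve finds at most one present link. The expected number of distinct links tested at junction $0$ is therefore at most $2B$. So the reference run tests $(z_0,z_1)$ with probability at most $2B/(|V_0||V_1|)$.

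If $R=1$, the true and reference runs submit the same solves, and hence make the same tests at junction $0$. If $R=2$, this remains true unless the first batch tests $(z_1,z_2)$. All links of junction $1$ outside column $z_2$ are present, so that test must be the first test of its solve. The first tests of the first batch depend only on the learner's coins. The exception thus has probability at most $B/(|V_1||V_2|)$.

Since $|V_0||V_1|\ge|V_{R-1}||V_R|$, both cases give $B\ge|V_{R-1}||V_R|/9$. Combining this with Part 1, as in the proof of part (a), proves the claim. ∎
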